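# On the hardness of predicting the augmented Lagrangian method for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case rates of the augmented Lagrangian method (ALM) and of its accelerated version are known. We ask what can be computed about the run of ALM on one given linear program. With tolerances written in binary, we prove that it is PSPACE-hard to approximate the multiplier that ALM returns, and PSPACE-hard to tell whether ALM needs at most $\varepsilon^{-\gamma}$ or at least $\varepsilon^{\gamma-1}$ iterations, for any fixed $\gamma\in(0,1/2)$. This holds for standard-form programs with data in $\{0,\pm1,\pm2\}$, under every strategy that selects diagonal penalty matrices from a prescribed bounded range. For the unit penalty it also holds with only two penalized equations over an explicit polyhedron, and with three equations it is PSPACE-hard to decide whether acceleration reduces the iteration count. For the unit penalty we further show that the returned multiplier can be approximated in polynomial space, that it has a fully polynomial approximation scheme, and that the case of one equation is tractable.

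**Keywords.** Linear programming, augmented Lagrangian method, acceleration, iteration-complexity, PSPACE-hardness.

## 1 Introduction

The augmented Lagrangian method (ALM) of Hestenes [14] and Powell [21] is a basic tool of constrained optimization. We study it on the linear program

$$(P)\qquad \min\{c^Tx \mid Ax=b,\ x\in\mathcal X\}, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, the polyhedron $\mathcal X$ is given by a list of inequalities, and all data are rational. We assume that (1.1) has a solution. The program is in *standard form* if $\mathcal X=\mathbb R^n_+$. Put

$$L(x,\lambda)=c^Tx-\lambda^T(Ax-b),\qquad \phi(\lambda)=-\inf_{x\in\mathcal X}L(x,\lambda). \tag{1.2}$$

Let $\phi^*$ be the minimum of $\phi$, let $\Lambda^*$ be its set of minimizers, and let $R=\operatorname{dist}(0,\Lambda^*)$. With positive definite penalty matrices $H_k$ and $\lambda^0=0$, ALM is

$$\begin{cases}x^{k+1}\in\operatorname{Argmin}\{L(x,\lambda^k)+\frac12\|Ax-b\|_{H_k}^2\mid x\in\mathcal X\},\\ \lambda^{k+1}=\lambda^k-H_k(Ax^{k+1}-b).\end{cases}\tag{1.3}$$

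All steps are understood in exact arithmetic. By [22], $L(x^{k+1},\lambda^{k+1})=-\phi(\lambda^{k+1})$ and

$$\lambda^{k+1}=\operatorname{argmin}_\lambda\{\phi(\lambda)+\tfrac12\|\lambda-\lambda^k\|^2_{H_k^{-1}}\}. \tag{1.4}$$

Hence the residual $\phi(\lambda^k)-\phi^*$ never increases, and $\lambda^{k+1}=\lambda^k$ exactly when $\lambda^k\in\Lambda^*$. For the *unit penalty* $H_k\equiv I$, (1.4) iterates the nonexpansive map $\operatorname{prox}_\phi$, and it stops after finitely many steps [20]. We write $\lambda^\infty$ for the final multiplier.

He and Yuan [12] proposed an accelerated ALM (AALM), which corresponds to an accelerated proximal method of Güler [11]. It starts from $\hat\lambda^1=\tilde\lambda^0=0$ and $t_1=1$, obtains $\tilde\lambda^k$ by one step of (1.3) from $\hat\lambda^k$, and sets

$$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad \hat\lambda^{k+1}=\tilde\lambda^k+\frac{t_k-1}{t_{k+1}}(\tilde\lambda^k-\tilde\lambda^{k-1})+\frac{t_k}{t_{k+1}}(\tilde\lambda^k-\hat\lambda^k). \tag{1.5}$$

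For nondecreasing matrices $H_k\succeq I$, Theorems 2.5 and 3.6 of [12] give

$$\phi(\lambda^k)-\phi^*\le\frac{R^2}{2k},\qquad \phi(\tilde\lambda^k)-\phi^*\le\frac{R^2}{(k+1)^2}. \tag{1.6}$$

Let $N_\varepsilon$ and $\tilde N_\varepsilon$ be the first indices $k\ge1$ at which the respective residuals are at most $\varepsilon$.

Later work has added primal rates and convergence of iterates for accelerated variants [5, 13], as well as exact worst-case oracle bounds for smooth minimization [7]. There is also recent interest in the cost of individual instances [18] and in computing the iterates of a method faster than by running it [3]. The worst-case theory leaves three questions about a given program open. How many iterations will ALM take? Which multiplier will it return? Will acceleration help? We prove that each question is PSPACE-hard, although (1.1) and each of its subproblems can be solved in polynomial time.

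The closest results concern other algorithms. Predicting the simplex method is PSPACE-complete for certain pivot rules [1], including Dantzig's [10]. Finding a stationary point of a smooth nonconvex function on a square is complete for PPAD ∩ PLS [8]. Online gradient descent can simulate polynomial-space computations by using changing losses and discontinuous updates [6]. By contrast, ALM with the unit penalty repeats one nonexpansive map, so it can never amplify the difference between two states. We know of no earlier PSPACE-hardness result for proximal or gradient iterations on a single convex function.

In Section 2 we prove hardness for standard-form programs with small integer data. One program works for all diagonal matrices $I\preceq H_k\preceq\kappa I$, where $\kappa$ is prescribed. The result therefore does not depend on the adjustment strategy, which [12] leaves open. The later theorems concern the unit penalty. Section 3 shows that $m=2$ suffices, and Section 4 compares ALM with AALM for $m=3$. All the reductions use exponentially small tolerances. Section 5 gives algorithms for coarser tolerances and for $m=1$, together with a polynomial-space upper bound. Section 6 concludes.

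## 2 The hardness of ALM with variable penalty matrices

We reduce from the evaluation of a quantified Boolean formula

$$\Phi=Q_1\xi_1\cdots Q_p\xi_p\ \varphi(\xi_1,\dots,\xi_p),\qquad p\ge1,$$

which is PSPACE-complete [24]. Let $\operatorname{val}(\xi_1,\dots,\xi_i)\in\{0,1\}$ be the truth value after the first $i$ variables are fixed, and let $F$ be the truth value of $\Phi$. As an operation on two numbers, $Q_i$ means $\max$ for $\exists$ and $\min$ for $\forall$.

Write $u_+=\max\{u,0\}$. A *gate* is a quantity $\ell_+$, where $\ell$ is an affine function of earlier quantities with dyadic rational coefficients. Gates express maxima, minima and absolute values, as well as

$$\sigma(u)=(2u-\tfrac12)_+-(2u-\tfrac32)_+\in[0,1].$$

This function is $0$ for $u\le1/4$ and $1$ for $u\ge3/4$. For a given $r$, define

$$\zeta_i(s)=\sigma\Big(s+1-2^{r-i}-\sum_{l<i}2^{r-l}\zeta_l(s)\Big),\qquad i=0,\dots,r. \tag{2.1}$$

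If $|s-t|\le1/4$ for an integer $0\le t<2^{r+1}$, induction shows that $\zeta_0(s),\dots,\zeta_r(s)$ are the binary digits of $t$, the most significant first.

In this section $r=p$ and $T=2^p$. A *clock* $s\in[0,T]$ will run through all assignments, while *latches* $y_p,\dots,y_0$ remember intermediate truth values. Gates compute $\operatorname{dist}(s,\mathbb Z)$: apply $u\mapsto|u-2^{p-i}|$ for $i=1,\dots,p$, and then $u\mapsto\min\{u,1-u\}$. Consider the system

$$\begin{aligned}
&w_i=\zeta_i+(8\operatorname{dist}(s,\mathbb Z)-1)_+ &&(0\le i\le p),\\
&v_p=\varphi(\zeta_1,\dots,\zeta_p),\\
&|y_i-v_i|\le w_i,\qquad v_{i-1}=Q_i(\sigma(y_i),v_i) &&(i=p,\dots,1),\\
&|y_0-(v_0-\zeta_0)_+|\le w_0,
\end{aligned}\tag{2.2}$$

where $\varphi$ is evaluated with $\min$, $\max$ and $u\mapsto1-u$. We have $v_i\in[0,1]$ and $w_i\ge0$, so we may make each of these quantities a gate.

List the clock, the gates and the latches in their order of definition as $z_1=s,\dots,z_q=y_0$. Let $C\ge T$ be a power of two, of polynomial encoding length, that bounds the sum of the absolute coefficients of every gate, including the constant term. Put $U=C^q$. We may assume that $\kappa$ is a power of two. Let $\eta\le1$ be zero or a power of two. Each coordinate receives an interval $I_j(z)$, which depends only on $z_1,\dots,z_{j-1}$, and a drift $d_j$:

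| Coordinate | $I_j(z)$ | $d_j$ |
|---|---|---|
| clock | $[0,T]$ | $1/(64\kappa)$ |
| gate $(\ell_j)_+$ | $[\ell_j(z)_+,\ C^j]$ | $-U$ |
| latch with center $z_a$ and radius $z_{a'}$ | $[z_a-z_{a'},\ z_a+z_{a'}]$ | $0$ if $j<q$, and $\eta$ if $j=q$ |

Define the polytope $Z=\{z\mid z_j\in I_j(z)\text{ for all }j\}$. If the first $j-1$ conditions hold, then $I_j(z)$ is a nonempty subset of $[-C^j,C^j]$. Its endpoints are $C$-Lipschitz in the maximum norm. Finally, set

$$K=32\kappa T,\qquad \theta=\frac1{4K},\qquad \rho=2^{-J},$$

where $J$ is the least integer with $24\kappa^2U^2\rho^2\le\theta$.

The triangular form of $Z$ is in the spirit of deformed products [2], and a latch is a play operator [17]. Geometrically decreasing weights are a known device for enforcing the gates of a circuit; see [9].

We first realize $Z$ as a dual feasible set.

**Lemma 2.1.** *In polynomial time one can construct a standard-form program with entries in $\{0,\pm1,\pm2\}$ and $R\le1$, whose dual is $\max\{\sum_j\rho^{2j}d_jz_j\mid z\in Z\}$ after an affine change of variables. One component of $\lambda$ equals $\rho^qz_q/2$. For diagonal $I\preceq H_k\preceq\kappa I$, ALM takes the form $z^0=0$ and*

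$$z^{k+1}=\operatorname{argmin}_{z\in Z}\sum_{j=1}^q\frac{\rho^{2j}}{h_j}(z_j-\bar z_j)^2,\qquad \bar z_j=z_j^k+h_jd_j, \tag{2.3}$$

*where the numbers $h_j\in[3,4\kappa]$ depend on $k$.*

**Proof.** Put $z_0=1$. For a sufficiently large $E$, use the multipliers

$$\lambda_{j,i}=2^{-i}z_j,\qquad 0\le j\le q,\quad jJ<i\le E.$$

This parametrization is enforced by $\lambda_{j,i}=2\lambda_{j,i+1}$ and $2\lambda_{0,1}=1$, each written as two inequalities.

Every inequality of $Z$ has the form $\sum_{j\ge0}a_jz_j\le0$ with dyadic $|a_j|\le U$. Multiply it by $\rho^q/(2U)$ and expand the coefficients in binary. The result is an inequality in $\lambda$ with coefficients in $\{0,\pm1\}$. Since $\rho U\le1/2$, each nonzero term $\rho^{2j}d_jz_j$ equals $\pm\lambda_{j,i}$ for some $i$. A value of $E$ polynomial in the encoding lengths suffices for both purposes.

We obtain a program $\max\{b^T\lambda\mid A^T\lambda\le c\}$ with the required entries. Its feasible set is nonempty, and on it $\|\lambda\|^2\le\frac13\sum_{j\ge0}(\rho C)^{2j}<1$. Thus its primal is solvable and $R\le1$.

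In (1.4), the coefficient of $\frac12(z_j-z_j^k)^2$ is $\sum_i4^{-i}/(H_k)_{(j,i),(j,i)}$. It lies between $\rho^{2j}/(4\kappa)$ and $\rho^{2j}/3$. Denote it by $\rho^{2j}/h_j$ and complete the square. $\square$

The next lemma shows that later coordinates have almost no effect on earlier ones.

**Lemma 2.2.** *In (2.3), for each $j$, either $z_j^{k+1}$ is the projection of $\bar z_j$ onto $I_j(z^{k+1})$, or $|z_j^{k+1}-\bar z_j|\le\theta$. The first alternative always holds for $j=q$.*

**Proof.** Write $z=z^{k+1}$. Define $z'\in Z$ as follows. For $i<j$ put $z_i'=z_i$. Let $z_j'$ be the projection of $\bar z_j$ onto $I_j(z)$. For $i>j$, successively let $z_i'$ be the projection of $z_i$ onto $I_i(z')$.

Put $\Delta=|z_j-z_j'|$. The Lipschitz property of the endpoints gives $|z_i-z_i'|\le U\Delta$ for $i>j$. Both $|z_i-\bar z_i|$ and $|z_i'-\bar z_i|$ are at most $6\kappa U$. Since $z_j'$ lies between $z_j$ and $\bar z_j$,

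$$(z_j-\bar z_j)^2-(z_j'-\bar z_j)^2\ge\Delta|z_j-\bar z_j|.$$

The optimality of $z$ therefore yields

$$\frac{\rho^{2j}}{4\kappa}\Delta|z_j-\bar z_j|\le12\kappa U^2\Delta\sum_{i>j}\frac{\rho^{2i}}3\le6\kappa U^2\rho^{2j+2}\Delta.$$

Hence $\Delta=0$ or $|z_j-\bar z_j|\le\theta$. For $j=q$ the sum is empty, which forces $\Delta=0$. $\square$

**Lemma 2.3.** *For $k\ge1$, every gate is exact, that is, $z_j^k=\ell_j(z^k)_+$. Moreover, $0\le s^k-s^{k-1}\le1/8$, and $s^k=T$ for $k\ge K$.*

**Proof.** For a gate, $\bar z_j\le U-3U<-1$, while $I_j\subset[0,\infty)$. The second alternative of Lemma 2.2 is impossible, and the first selects the lower endpoint.

For the clock, $h_1d_1\in[3/(64\kappa),1/16]$ and $\theta\le1/(64\kappa)$. Lemma 2.2 gives $s^{k+1}\le s^k+1/8$. It also shows that either $s^{k+1}=T$ or $s^{k+1}\ge s^k+1/(32\kappa)$. $\square$

For $t=0,\dots,T$, let

$$\mathcal K_t=\{k\ge1\mid t-\tfrac18\le s^k\le t+\tfrac14\}.$$

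By Lemma 2.3, this is a nonempty set of consecutive indices, and its first index satisfies $|s^k-t|\le1/8$.

**Lemma 2.4.** *On $\mathcal K_t$, each $v_i$ has a constant value $V_i(t)\in\{0,1\}$. Moreover, $V_0(T-1)=F$.*

**Proof.** We use downward induction on $i$. The case $i=p$ follows from (2.1). Assume the first assertion for some $i\ge1$. Let $t'\le t$ be the largest integer with $\zeta_i(t')=0$, and put $B=V_i(t')$.

At the first index of $\mathcal K_{t'}$ we have $w_i=0$, so $y_i=B$. From then until the end of $\mathcal K_t$, the interval $[v_i-w_i,v_i+w_i]$ contains $B$. Indeed, $v_i=B$ on $\mathcal K_{t'}$. Afterwards, either $\operatorname{dist}(s,\mathbb Z)\ge1/4$ or $\zeta_i(s)=1$. In both cases $w_i\ge1$, while $v_i\in[0,1]$.

Projection onto an interval containing $B$ does not increase the distance to $B$. By Lemma 2.2, $|y_i-B|$ thus grows by at most $\theta$ per iteration. If $t<T$, fewer than $K$ iterations are involved, so $|y_i-B|\le1/4$. If $t=T$, then $t'=T$ and $w_i=0$ throughout $\mathcal K_T$. In either case $\sigma(y_i)=B$ on $\mathcal K_t$, and $v_{i-1}$ has the constant value

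$$V_{i-1}(t)=Q_i\big(V_i(t'),V_i(t)\big). \tag{2.4}$$

If the digits $i,\dots,p$ of $t$ are all one, then $t'$ differs from $t$ only in digit $i$. A second downward induction using (2.4) shows that $V_i(t)=\operatorname{val}(\zeta_1(t),\dots,\zeta_i(t))$ whenever the digits $i+1,\dots,p$ of $t$ are all one. Take $i=0$ and $t=T-1$. $\square$

We can now prove the first main result.

**Theorem 2.5.** *Given $\Phi$ and an integer $\kappa\ge1$ in binary, one can compute in polynomial time a rational $\delta>0$, an integer $M$ and a program $(P_0)$. Given also a power of two $\varepsilon\le M^{-2}$, one can compute a program $(P_\varepsilon)$ in polynomial time. These programs are in standard form, have entries in $\{0,\pm1,\pm2\}$, and satisfy $R\le1$. For every sequence of diagonal matrices $I\preceq H_k\preceq\kappa I$:*

*(a) On $(P_0)$, ALM reaches $\Lambda^*$ within $M$ iterations, and a specified component of $\lambda^\infty$ equals $\delta F$.*

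*(b) On $(P_\varepsilon)$, we have $N_\varepsilon\le M$ if $\Phi$ is true, and $N_\varepsilon>1/(M\varepsilon)$ if $\Phi$ is false.*

**Proof.** Put $\delta=\rho^q/2$ and $M=\max\{K,32\kappa\rho^{-2q}\}$. Apply Lemma 2.1 with $\eta=0$ for $(P_0)$ and with $\eta=4\varepsilon\rho^{-2q}$ for $(P_\varepsilon)$.

For $k\ge K$ we have $s^k=T$ and $w_1=\dots=w_p=0$. Hence all coordinates other than $y_0$ are constant from then on, and the interval of $y_0$ is $[-1,1]$.

By Lemma 2.4, $y_0=F$ at the first index of $\mathcal K_{T-1}$. Its interval contains $F$ at all later times: the center is $F$ on $\mathcal K_{T-1}$, and afterwards the center lies in $[0,1]$ and $w_0\ge1$. By Lemma 2.2, $y_0^{k+1}$ is exactly the projection of $y_0^k+h_q\eta$ onto this interval. If $\eta=0$, then $y_0$ stays equal to $F$, which proves (a).

Let $\eta>0$. If $F=1$, then $y_0$ stays at least $1$, so $y_0^k=1$ for $k\ge K$. The multiplier is then constant, hence optimal.

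If $F=0$, then $0\le y_0^k\le4\kappa\eta k$ for $k\ge K$. Take the integer $k=1/(8\kappa\eta)$, which satisfies $k\ge1/(M\varepsilon)\ge K$. Then $y_0^k\le1/2$. Raising $y_0$ to $1$ preserves feasibility and improves the dual objective by at least $\rho^{2q}\eta/2=2\varepsilon$. Since the residual never increases, $N_\varepsilon>k$. $\square$

**Corollary 2.6.** *Fix $\gamma\in(0,1/2)$, an integer $\kappa\ge1$, and any rule that selects diagonal matrices $I\preceq H_k\preceq\kappa I$. On standard-form programs with entries in $\{0,\pm1,\pm2\}$ and $R\le1$, the following tasks are PSPACE-hard when tolerances are given in binary:*

*(a) approximating $\lambda^\infty$ to a given tolerance;*

*(b) distinguishing $N_\varepsilon\le\varepsilon^{-\gamma}$ from $N_\varepsilon\ge\varepsilon^{\gamma-1}$.*

**Proof.** In Theorem 2.5, use the tolerance $\delta/3$ for (a), and the largest power of two $\varepsilon\le M^{-\lceil1/\gamma\rceil}$ for (b). $\square$

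*Remark 2.7.* For nondecreasing penalties, (1.6) gives $N_\varepsilon\le\lceil1/(2\varepsilon)\rceil$ on these programs. This bound ignores the data and overestimates by a factor of at most $1/\varepsilon$. Unless P = PSPACE, no upper bound computable in polynomial time always overestimates by a factor below $\varepsilon^{2\gamma-1}$. This covers every efficiently computable bound based on a condition number.

## 3 The hardness of ALM with two constraints

From now on we use the unit penalty. The construction above needs many multipliers. We now store all intermediate truth values in the digits of one number, as is customary for low-dimensional dynamical systems [15]. Those systems read a digit by expanding the state, which a proximal map cannot do. We instead remove the leading digit by a detour through a second dimension.

For $\tau\ge0$ and $D>0$, put $u=D/8$. Let $G(\tau,D)$ consist of three consecutive proximal steps on $\mathbb R^2$, for the convex functions

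$$u\big(-3e_1+4(e_2-\tau)-u\big)_+,\qquad u\big(2e_1+4(e_2-\tau)-u\big)_+,\qquad u\,(e_1)_+. \tag{3.1}$$

**Lemma 3.1.** *The map $G(\tau,D)$ fixes $(0,y)$ if $y\le\tau+D/32$. It sends $(0,y)$ to $(0,y-D)$ if $y\ge\tau+D$.*

**Proof.** In the first case $(0,y)$ minimizes all three functions. In the second case the steps are

$$(0,y)\mapsto(3u,y-4u)\mapsto(u,y-8u)\mapsto(0,y-8u).$$

Indeed, each step subtracts the gradient of the nonconstant piece in (3.1). That piece is nonnegative at the new point, so its gradient is a subgradient there. $\square$

**Lemma 3.2.** *Put $T=7\cdot2^p-5$ and $E=4\cdot128^p$. There are convex functions $g_1,\dots,g_T$ on $\mathbb R^2$, with $g_T=0$, such that the sequence $e^0=0$, $e^k=\operatorname{prox}_{g_k}(e^{k-1})$ satisfies $\|e^k\|\le E$ and $e^T=(0,F)$. On the ball $\|e\|\le2E$,*

$$g_k(e)=\max_i\{a_i^Te+\chi_i(k)\}. \tag{3.2}$$

*Here the $O(p)$ vectors $a_i$ do not depend on $k$. They and the numbers $\chi_i(k)\le0$ have entries in $\frac1{64}\mathbb Z$ and are computable in polynomial time from $\Phi$ and $k$.*

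**Proof.** Put $\alpha_i=128^i$. For each partial assignment $(\xi_1,\dots,\xi_i)$ we construct a list of proximal steps that performs

$$(0,y)\mapsto\big(0,\ y+\alpha_i\operatorname{val}(\xi_1,\dots,\xi_i)\big)\qquad\text{for all }0\le y\le2\alpha_i. \tag{3.3}$$

For $i=p$, use the single function $-\alpha_p\varphi(\xi)e_2$.

For $i<p$, write $\alpha=\alpha_i$ and $\alpha'=\alpha_{i+1}$. First run the lists for $\xi_{i+1}=0$ and $\xi_{i+1}=1$. Both apply because $y+\alpha'\le2\alpha'$. They produce $(0,y+\nu\alpha')$, where $\nu\in\{0,1,2\}$ counts the true branches. Then apply

- $G(\alpha',\alpha'-\alpha)$ followed by $G(0,\alpha')$, if $Q_{i+1}=\forall$;
- $G(\alpha',\alpha')$ followed by $G(0,\alpha'-\alpha)$, if $Q_{i+1}=\exists$.

In each case $D/32>2\alpha\ge y$, so Lemma 3.1 applies. For $\nu=0,1,2$, the results are $y,\ y,\ y+\alpha$ in the first case and $y,\ y+\alpha,\ y+\alpha$ in the second. This proves (3.3).

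The lengths of the lists satisfy $T_p=1$ and $T_i=2T_{i+1}+6$, so $T_0=T-1$. Take the list for $i=0$ and append $g_T=0$. All states lie in $[0,\alpha_p]\times[0,3\alpha_p]$. The $k$-th function is found by descending through the recursion and evaluating $\varphi$ at most once.

Only $O(p)$ gradients $a_i$ occur, each of norm at most $\alpha_p$. If $a_i$ is the gradient of a piece of $g_k$, let $\chi_i(k)$ be the constant term of that piece. Otherwise put $\chi_i(k)=-E^2$. On the ball, $g_k\ge-E^2/2$ and the added pieces are at most $-E^2/2$. This proves (3.2). $\square$

It remains to combine exponentially many functions $g_k$ into one small linear program. Call a finite function *representable* if it is given as

$$\phi(\lambda)=\min_u\{f^Tu\mid Bu\ge A^T\lambda-c\}$$

with explicit rational data. Such a function is convex. By linear programming duality, it is the function (1.2) of the program with $b=0$ and $\mathcal X=\{x\ge0\mid B^Tx=f\}$. Sums, maxima and positive rescalings of representable functions are representable.

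**Lemma 3.3.** *Let $z_j(s)=\ell_j(s,z_1(s),\dots,z_{j-1}(s))_+$, $1\le j\le q$, be gates in which the coefficients of earlier gates have magnitude at most $C\ge1$. Put $\pi_j=(8C)^{-j}$. If $u_j\ge\ell_j(s,u_1,\dots,u_{j-1})_+$ for all $j$, then*

$$\sum_j\pi_j\big(u_j-z_j(s)\big)\ge\frac{\pi_q}2\|u-z(s)\|_1.$$

**Proof.** Put $\Delta_j=u_j-z_j(s)$. The hypothesis gives $\Delta_j\ge-C\sum_{i<j}|\Delta_i|$, and hence

$$\Delta_j\ge|\Delta_j|-2C\sum_{i<j}|\Delta_i|.$$

Multiply by $\pi_j$, sum over $j$, and use $2C\sum_{j>i}\pi_j\le\pi_i/2$. $\square$

**Lemma 3.4.** *In polynomial time one can compute a representable function $\phi\ge0$ on $\mathbb R^2$, a number $s_T\in[0,T]$ and a power of two $\omega<1$ with the following properties. The function $\phi$ vanishes at $(s_T,0)$ and $(s_T,\omega)$, and ALM satisfies $\lambda^k=(s_T,\omega F)$ for all $k\ge T$.*

**Proof.** Put $C=2^{p+3}>T$, $\pi_j=(8C)^{-j}$ and $\mu=1/(8C)$.

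We first construct a circuit. Its initial gates are the two gates for each digit in (2.1), with $r=p+2$. All further gates will depend on $s$ only through these digits. Let

$$W(s)=-s+\mu\sum_j\pi_jz_j(s).$$

On the interval $|s-k|<1/4$, both gates of digit $i$ have slope $2\zeta_i(k)$, and all further gates are constant. Whatever those further gates are, the slope of $W$ on this interval is therefore $-1+\mu\nu_k$, where

$$\nu_k=2\sum_{i=0}^r(\pi_{2i+1}+\pi_{2i+2})\zeta_i(k)\in[0,1].$$

For $0\le k\le T$, define

$$s_k=k-\mu\sum_{l=1}^k\nu_l\in[k-\tfrac18,k].$$

The slope just computed equals $s_{k-1}-s_k$. The dyadic number $s_k$ is computable in polynomial time, since one only has to count the integers $l\le k$ with a given digit equal to one.

A polynomial-time computation can be converted in polynomial time into a Boolean circuit [4]. Using the gates $(a+a'-1)_+$ and $(1-a)_+$, append a circuit that computes the binary expansions of $s_k$ and of all $-\chi_i(k)$ from the digits of $k$. Let $q$ be the total number of gates. We obtain linear forms $S$ and $X_i$ such that

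$$S(z(s))=s_k,\qquad X_i(z(s))=\chi_i(k)\qquad\text{for }|s-k|<\tfrac14,\quad 1\le k\le T.$$

Next choose a power of two $\omega<1/(8E)$, of polynomial encoding length, such that all coefficients of the forms $\omega^2X_i-\omega(a_i)_1S$ have magnitude at most $\mu\pi_q/2$. This is possible because the circuit does not depend on $\omega$. Define

$$\psi(\lambda)=\min_u\max_i\Big\{-\lambda_1+\mu\sum_j\pi_ju_j+\omega a_i^T\big(\lambda-(S(u),0)\big)+\omega^2X_i(u)\Big\},$$

where $u$ is subject to $u_j\ge0$ and $u_j\ge\ell_j(\lambda_1,u_1,\dots,u_{j-1})$. By Lemma 3.3, $u=z(\lambda_1)$ minimizes every expression in braces at once. Thus $\psi$ is finite and representable. By (3.2),

$$\psi(\lambda)=W(\lambda_1)+\omega^2g_k\Big(\frac{\lambda-(s_k,0)}\omega\Big) \tag{3.4}$$

whenever $|\lambda_1-k|<1/4$ and $\|\lambda-(s_k,0)\|\le2\omega E$.

Put $\lambda^k=(s_k,0)+\omega e^k$, so that $\lambda^0=0$. For $1\le k\le T$, (3.4) holds in a neighborhood of $\lambda^k$. Since $\psi$ is convex,

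$$\lambda^{k-1}-\lambda^k=(s_{k-1}-s_k,0)+\omega(e^{k-1}-e^k)\in\partial\psi(\lambda^k).$$

These points are therefore the proximal iterates of $\psi$. In particular, $\psi(\lambda^k)\ge\psi(\lambda^T)=W(s_T)$.

Finally, compute $W(s_T)$ by evaluating the circuit, and set $\phi=(\psi-W(s_T))_+$. The subgradients above are also subgradients of $\phi$, so the first $T$ iterates are unchanged. Since $g_T=0$, (3.4) shows that $\phi$ vanishes at $(s_T,0)$ and $(s_T,\omega)$. Hence ALM stops at $\lambda^T=(s_T,\omega F)$. $\square$

**Theorem 3.5.** *For the unit penalty, assertions (a) and (b) of Theorem 2.5 also hold for programs (1.1), computable in polynomial time, with $m=2$ and $R\le1$. Here $\mathcal X$ is an explicit polyhedron and the data are rational. Consequently, both tasks of Corollary 2.6 are PSPACE-hard for this class.*

**Proof.** Take $\phi$ from Lemma 3.4 and put $M=32C^2/\omega^2$. Replacing a function $\phi$ by $C^{-2}\phi(C\,\cdot)$ divides its iterates by $C$ and its residuals by $C^2$. We apply this rescaling at the end. It gives $R\le1$ and proves (a) with $\delta=\omega/C$.

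For (b), put $\eta=8\varepsilon C^2/\omega$ and

$$\phi_\eta(\lambda)=\phi(\lambda)+\eta(\omega/2-\lambda_2)_+.$$

This function has minimum $0$, attained at $(s_T,\omega)$. By the optimality condition, $\operatorname{prox}_{\phi_\eta}(\lambda)=\operatorname{prox}_\phi(\lambda+v)$ for some $\|v\|\le\eta$. Its iterates therefore satisfy $\|\lambda_\eta^k-\lambda^k\|\le k\eta$.

If $F=1$, then $\lambda_\eta^T$ is within $T\eta$ of a minimizer. By (1.4), the next residual is at most

$$T^2\eta^2/2=T^2M\varepsilon^2C^2\le\varepsilon C^2.$$

After rescaling, $N_\varepsilon\le T+1\le M$.

If $F=0$, take the integer $k=\omega/(4\eta)=1/(M\varepsilon)\ge T$. The second component of $\lambda_\eta^k$ is at most $\omega/4$, so the residual is at least $\eta\omega/4=2\varepsilon C^2$. After rescaling, $N_\varepsilon>k$. $\square$

*Remark 3.6.* ALM with the unit penalty is gradient descent with unit step on the Moreau envelope of $\phi$. This envelope is convex, has a $1$-Lipschitz gradient, and can be evaluated together with its gradient in polynomial time [16]. Thus approximating the limit of gradient descent, to a tolerance given in binary, is PSPACE-hard already for smooth convex functions of two variables.

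## 4 A comparison with the accelerated ALM

We now add one equation that ALM solves in two steps and on which AALM overshoots.

**Lemma 4.1.** *Let $0<\varepsilon\le1/4000$ and $\eta=40\varepsilon$. On the program*

$$\min\{\tfrac32x\mid x=0,\ x\in[-1,\eta]\}, \tag{4.1}$$

*ALM with the unit penalty reaches $\Lambda^*$ in two steps. The residual of AALM with the unit penalty exceeds $\varepsilon$ for $1\le k\le1/(29\sqrt\varepsilon)$.*

**Proof.** Here $\phi(\lambda)=\max\{\frac32-\lambda,\ \eta(\lambda-\frac32)\}$. ALM gives $\lambda^1=1$ and $\lambda^2=3/2$.

For AALM, $\tilde\lambda^1=1$, with residual $1/2$, and $\hat\lambda^2=1+1/t_2>1.61$. Every proximal step satisfies $\tilde\lambda^k-\hat\lambda^k\ge-\eta$, so $\tilde\lambda^2\ge1.6$. Put $\Delta_k=\tilde\lambda^k-\tilde\lambda^{k-1}$. By (1.5),

$$\Delta_{k+1}\ge\frac{t_k-1}{t_{k+1}}\Delta_k-2\eta.$$

The coefficient lies in $[0,1]$ and $\Delta_2\ge0$. Thus $\Delta_k\ge-2\eta(k-2)$ and $\tilde\lambda^k\ge1.6-\eta k^2$ for $k\ge2$. In the stated range this is at least $1.55$, and the residual is at least $\eta/20=2\varepsilon$. $\square$

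**Theorem 4.2.** *Fix $\gamma\in(0,1/2)$ and use the unit penalty. Consider programs with $m=3$ and $R\le2$, and tolerances $\varepsilon$ given in binary, for which*

$$\tfrac1{29}\varepsilon^{-1/2}\le\tilde N_\varepsilon\le2\varepsilon^{-1/2}. \tag{4.2}$$

*On this class it is PSPACE-hard to distinguish $N_\varepsilon\le\varepsilon^{-\gamma}$ from $N_\varepsilon\ge\varepsilon^{\gamma-1}$. In particular, deciding whether $\tilde N_\varepsilon<N_\varepsilon$ is PSPACE-hard.*

**Proof.** Let $\varepsilon=M^{-\lceil1/\gamma\rceil}$, and take the direct sum of (4.1) and the program $(P_\varepsilon)$ of Theorem 3.5. Both methods act separately on the two parts, and the residuals add.

We have $R^2\le1+9/4$. The upper bound in (4.2) follows from (1.6), and the lower bound from Lemma 4.1. For ALM, the added part has zero residual from the second iteration on. Hence $N_\varepsilon\le M\le\varepsilon^{-\gamma}$ if $\Phi$ is true, and $N_\varepsilon>1/(M\varepsilon)\ge\varepsilon^{\gamma-1}$ otherwise.

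For the last assertion take $\gamma=1/4$. Since $M>29$, we have $\tilde N_\varepsilon<N_\varepsilon$ exactly when $\Phi$ is false. $\square$

## 5 The limits of the hardness results

In this section we use the standard polynomial bounds on the encoding lengths of vertices, facets and optimal values of linear programs [23]. We also use the fact that convex quadratic programs can be solved exactly in polynomial time [16]. For $H_k=\beta I$ and $\lambda^*\in\Lambda^*$, Lemma 2.2 of [12] states that

$$2\beta\big(\phi(\lambda^{k+1})-\phi^*\big)+\|\lambda^{k+1}-\lambda^k\|^2\le\|\lambda^k-\lambda^*\|^2-\|\lambda^{k+1}-\lambda^*\|^2. \tag{5.1}$$

We begin with a quantitative form of finite termination.

**Lemma 5.1.** *There is a number $P$, polynomial in the size of (1.1), such that $R\le2^P$ and such that $\|Ax^k-b\|<2^{-P}$ implies $\lambda^k\in\Lambda^*$. With the unit penalty, ALM reaches $\Lambda^*$ within $2^{4P}+1$ iterations.*

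**Proof.** The bound on $R$ follows from the existence of a dual solution of polynomial size. The minimizers of $L(\cdot,\lambda^k)$ form a face of $\mathcal X$ that contains $x^k$. The minimum of $\|Ax-b\|_\infty$ over this face is the value of a linear program of polynomial size, so it is either zero or at least $2^{-P}$. If it is zero, a feasible point minimizes $L(\cdot,\lambda^k)$, and $\lambda^k$ is optimal. For the unit penalty, (5.1) gives $\sum_k\|Ax^k-b\|^2\le R^2$, which proves the last assertion. $\square$

The next lemma compares the unit penalty with slowly growing penalties. Its proof follows the error analysis of implicit Euler steps in [19].

**Lemma 5.2.** *Let $\delta\in(0,1)$, $k_0=0$, $\beta_j=1+\lfloor\delta^2k_{j-1}\rfloor$ and $k_j=k_{j-1}+\beta_j$. Define $\mu^0=0$ and $\mu^j=\operatorname{prox}_{\beta_j\phi}(\mu^{j-1})$. Then the unit-penalty iterates satisfy $\|\mu^j-\lambda^{k_j}\|\le\delta R$ for all $j$.*

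**Proof.** Interpolate linearly between $w^{k_{j-1}}=\mu^{j-1}$ and $w^{k_j}=\mu^j$. For $k_{j-1}<k\le k_j$, put

$$v=w^{k-1}-w^k\in\partial\phi(\mu^j),\qquad g=\lambda^{k-1}-\lambda^k\in\partial\phi(\lambda^k).$$

Add the subgradient inequality for $v$, tested at $\lambda^k$, to that for $g$, tested at $w^k$. Since $v^T(w^k-\mu^j)\ge0$, we get

$$(v-g)^T(w^k-\lambda^k)\ge\phi(\mu^j)-\phi(w^k).$$

Consequently,

$$\|w^k-\lambda^k\|^2\le\|w^{k-1}-\lambda^{k-1}\|^2+2\big(\phi(w^k)-\phi(\mu^j)\big).$$

The last difference vanishes for $k=k_j$. Otherwise it is at most $\phi(\mu^{j-1})-\phi(\mu^j)$, by convexity. Using $\beta_1=1$, summation by parts and (5.1), we obtain

$$\|\mu^j-\lambda^{k_j}\|^2\le2\delta^2\sum_{i=2}^jk_{i-1}\big(\phi(\mu^{i-1})-\phi(\mu^i)\big)\le2\delta^2\sum_{i=1}^{j}\beta_i\big(\phi(\mu^i)-\phi^*\big)\le\delta^2R^2.\qquad\square$$

**Theorem 5.3.** *Consider (1.1) with the unit penalty, and let $\delta,\varepsilon\in(0,1)$ be rational.*

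*(a) A point within $\delta$ of $\lambda^\infty$ can be computed in space polynomial in the input size. Hence deciding between $\lambda_i^\infty=0$ and $\lambda_i^\infty=\delta$, given that one of them holds, is PSPACE-complete, even for $m=2$.*

*(b) A point within $\delta R$ of $\lambda^\infty$ can be computed in time polynomial in the input size and $1/\delta$.*

*(c) If $m=1$, then $\lambda^\infty$ can be computed exactly, and $N_\varepsilon$ can be computed up to a polynomial factor, in polynomial time.*

**Proof.** (a) Perform the $2^{4P}+1$ iterations of Lemma 5.1, rounding each multiplier with error at most $\delta/(2^{4P}+1)$. By nonexpansiveness the errors at most add up. Only a counter and one multiplier of polynomial size are stored. Hardness is Theorem 3.5.

(b) Apply Lemma 5.2 with $\delta/2$. Since $k_1=1$ and $k_j\ge(1+\delta^2/4)k_{j-1}$, we have $\lambda^{k_j}=\lambda^\infty$ after $O(P/\delta^2)$ steps. Round as in (a). Polynomial precision suffices because $R$ is either zero, a case that linear programming detects, or at least exponentially small.

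(c) On the line, $\operatorname{prox}_\phi$ preserves order and fixes $\Lambda^*$. Thus $\lambda^\infty$ is the point of $\Lambda^*$ nearest to zero, which is found by linear programming.

Compute $\lambda^1$, and suppose that $N_\varepsilon>1$. By symmetry we may assume that the iterates increase. Let $a=\min\{\lambda\mid\phi(\lambda)\le\phi^*+\varepsilon\}$. After enlarging $P$, the slopes of $\phi$ on $(\lambda^1,a)$ lie in $[-2^P,-2^{-P}]$. By minimizing the functions $\phi(\lambda)+2^j\lambda$, we divide this interval into $O(P)$ intervals $I_j$ on which the slopes lie in $[-2^{j+1},-2^j]$. Put $S=\sum_j2^{-j-1}|I_j|$.

The length of a proximal step is at most $|\phi'|$ at almost every point that it crosses. Hence

$$N_\varepsilon-1\ge\int_{\lambda^1}^a\frac{d\lambda}{|\phi'(\lambda)|}\ge S.$$

On the other hand, the interior of $I_j$ contains at most $2^{-j}|I_j|+1$ iterates, and each endpoint is visited at most once before iteration $N_\varepsilon$. Thus $N_\varepsilon\le2S+O(P)$, and $S+1$ is the required estimate. $\square$

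*Remark 5.4.* Some upper bound on the penalties is necessary in Theorem 2.5. By (5.1) and Lemma 5.1, a single iteration with $H_0=2^{2P+1}I$ reaches $\Lambda^*$.

## 6 Conclusions

On linear programs with small integer data, ALM evaluates quantified Boolean formulas under every strategy that selects diagonal penalties from a prescribed bounded range. With the unit penalty, two penalized equations over an explicit polyhedron suffice. For tolerances given in binary, the returned multiplier, the iteration count and the benefit of acceleration are therefore PSPACE-hard to predict. For the unit penalty, the case of one equation and the coarse approximation of the multiplier remain tractable.

Two questions are not settled here: (a) whether one program can be hard for all bounded nondiagonal penalty strategies; (b) whether the limit of AALM has an approximation scheme like that of Theorem 5.3(b).
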